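# Belief Revision over Joint Priors in Hierarchical Predictive Coding Is EXP-Complete, Even on Two-Layer Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Predictive Coding, belief revision is the choice of a new prior that brings the prediction of a Bayesian network close to an observation in relative entropy. Kwisthout (2014) proved this problem PP-hard and gave $\mathsf{NP}^{\mathsf{PP}}$ as an upper bound. We determine its complexity when the new prior may be any joint distribution and the observation may be given in factored form. At polynomially many bits of precision the problem is EXP-complete, so it unconditionally has no polynomial-time algorithm. At inverse-polynomial precision it is PSPACE-complete. Both lower bounds hold for polytrees of bounded cardinality, with no intermediate variables and a uniform observation. If the prior must be a product distribution, or the observation must be a full table, the problem at polynomially many bits of precision is $\mathsf{NP}^{\mathsf{PP}}$-complete.

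## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the brain as a stack of generative models, each of which predicts the activity of the level below it [3, 7]. When a prediction fails, the hypotheses behind it are revised. Part of the appeal of the theory is the expectation that this revision is cheap.

Kwisthout [10] tested that expectation by formalizing error minimization in Bayesian networks. He classified model revision, the addition of observations, and intervention as $\mathsf{NP}^{\mathsf{PP}}$-complete. For belief revision he left a gap: his Theorem 3 proves PP-hardness, and a subsequent remark argues for membership in $\mathsf{NP}^{\mathsf{PP}}$ by guessing the revised prior. He attributed the hardness to the context, that is, to the variables lying between hypothesis and prediction.

We close this gap. The question in [10] places no restriction on the revised prior, and we allow any joint distribution. This suits HPC, where the hypotheses of one level are the generally dependent predictions of the level above. We also allow the observation to be given in factored form. Under these conventions we prove two results.

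- Belief revision at polynomially many bits of precision is **EXP-complete** (Theorem 1).
- At inverse-polynomial precision it is **PSPACE-complete**. For every fixed $0<\varepsilon<1$, it is PSPACE-hard to tell whether the error can be removed entirely or must exceed $|\mathbf V|^{1-\varepsilon}$ bits, where $\mathbf V$ is the set of variables (Theorem 2).

Both lower bounds hold for a uniform observation and for two-layer polytrees of bounded cardinality. Such networks have no context at all, and ordinary inference in them is easy. The hardness comes from having to correlate the hypotheses.

The guessing argument of [10] needs a prior with a short description. We show that it gives the right answer, $\mathsf{NP}^{\mathsf{PP}}$-completeness, for product priors and for observations given as tables (Theorem 3). In particular our hard instances, unlike those of [10], need many prediction variables.

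Section 2 defines the problems and reviews earlier work. Section 3 gives the upper bounds, and Section 4 gives the construction behind both lower bounds. Sections 5 and 6 apply it to precise and approximate revision. Section 7 treats restricted versions, and Section 8 concludes.

## 2 Preliminaries

Following [10], a level of the hierarchy is a Bayesian network $\mathcal B$ with rational conditional probability tables (CPTs). Its variables $\mathbf V$ are divided into hypothesis variables Hyp (sources), prediction variables Pred (sinks), and intermediate variables Int. We write $\Omega(\cdot)$ for a set of joint values. Treewidth refers to the moral graph, and logarithms have base 2.

Let $W(y\mid h)$ be the probability of prediction $y$ under hypothesis $h$. A prior $\mu$ on $\Omega(\mathrm{Hyp})$ yields the prediction $W\mu=\sum_h\mu(h)W(\cdot\mid h)$. For an observed distribution $o$, the minimal prediction error is
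$$\mathrm{OPT}=\min_\mu D_{\mathrm{KL}}(W\mu\,\|\,o),\qquad D_{\mathrm{KL}}(Q\|o)=\sum_y Q(y)\log\frac{Q(y)}{o(y)}.$$
The divergence is infinite if $Q$ has mass where $o$ has none. We write $U$ for the uniform distribution, $\mathrm{Ent}(Q)$ for entropy, and $\mathrm{Ent}(\lambda)$ for the entropy of a coin with bias $\lambda$.

In [10], logarithms are evaluated to polynomially many bits. We make this convention explicit with a tolerance $\delta$.

**BeliefRevision1**
**Instance:** A network $\mathcal B$; a distribution $o$, given as a table or as a Bayesian network on Pred; rationals $q$ and $0<\delta\le1$ in binary. It is promised that $|\mathrm{OPT}-q|\ge\delta$.
**Question:** Is $\mathrm{OPT}<q$?

**BeliefRevision2**
**Instance:** The same data. It is promised that the error $D_0$ under the prior specified in $\mathcal B$ is finite, and that $|D_0-\mathrm{OPT}-q|\ge\delta$.
**Question:** Is $D_0-\mathrm{OPT}>q$?

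In the *approximate* versions, $1/\delta$ is an integer written in unary. Our lower bounds also apply to the problems without a promise. Our upper bounds use the promise.

A *zigzag* is a network with hypothesis variables $H_1,\dots,H_n$, binary prediction variables $P_1,A_1,\dots,P_n,A_n$, and no other variables. The parent of $P_i$ is $H_i$. The parents of $A_i$ are $H_{i-1}$ and $H_i$, except that $A_1$ has only $H_1$. A zigzag is a polytree of treewidth at most 2.

### 2.1 Computational Complexity

We use polynomial-time many-one reductions and the classes
$$\mathsf{PP}\subseteq\mathsf{NP}^{\mathsf{PP}}\subseteq\mathsf{PSPACE}\subseteq\mathsf{EXP}.$$
By the time hierarchy theorem, each EXP-hard problem has an $\alpha>0$ such that no deterministic algorithm solves it in time $O(2^{|x|^\alpha})$ on inputs $x$.

Besides textbook inequalities, we use three published results.

1. **Multiplicative weights** [1, Theorem 2.1]. Let there be $Z$ options with costs $m_t(h)\in[-1,1]$, and let $0<\beta\le1/2$. Define distributions $\mu_t(h)\propto\prod_{t'<t}(1-\beta m_{t'}(h))$. Then for every distribution $\mu$,
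$$\sum_{t=1}^T\langle\mu_t,m_t\rangle\le\sum_{t=1}^T\langle\mu,m_t\rangle+\beta T+\frac{\ln Z}{\beta}.$$
2. **Approximate counting** [17]. Every $\#\mathsf P$ function can be approximated within a factor 2 in polynomial time with a $\Sigma_2^p$ oracle.
3. **Counting with oracles** [18]. $\#\mathsf P^{\mathsf{PH}}\subseteq\mathsf{FP}^{\#\mathsf P}$.

### 2.2 Previous Work

Donselaar [4] extended the results of [10] on active inference to parameterized and approximate settings. Kwisthout and van Rooij [11] gave NP-hardness and fixed-parameter results for the computations of predictive processing.

The closest result comes from quantum complexity. Kobayashi, Le Gall and Nishimura [9] studied whether some input makes the output of a quantum circuit nearly totally mixed. In proving $\mathsf{QIP}(2)=\mathsf{PSPACE}$, Liu [12] showed that the classical analogue, Close Image to Uniform, is PSPACE-hard. He transforms the sum-check protocol into an efficient sampler whose output can be made exactly uniform when a given quantified formula is true.

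A sampler can be written as a Bayesian network. Hence PSPACE-hardness of belief revision on *unrestricted* networks already follows from [12], and the idea of expressing sum-check as uniformity of an output appears there. Our contributions are the EXP-completeness of belief revision and the fact that both lower bounds hold on zigzags. There each output bit sees at most two adjacent constant-size inputs and one private coin.

The protocols that we encode are known. They are those of Shamir and Shen [15, 16] for PSPACE, and a protocol for EXP of the kind given by Fortnow and Lund [6], all based on [13]. Describing a strategy by its visit frequencies goes back to Manne [14]. EXP-completeness of exponentially large linear optimization is familiar from succinct zero-sum games [5]. Our use of a long, initially random tape resembles catalytic computation [2]. The upper bounds use multiplicative weights in the manner of [8].

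## 3 The Complexity of Computing the Minimal Relative Entropy

One algorithm gives both upper bounds.

**Lemma 1.** *BeliefRevision1 and BeliefRevision2 are in EXP. Their approximate versions are in PSPACE.*

*Proof.* The numbers $W(y\mid h)$ and $o(y)$ have a common denominator of polynomial length and are computable in polynomial space. Call $h$ *admissible* if $W(\cdot\mid h)$ vanishes wherever $o$ does. A prior has finite error exactly when it is supported on admissible hypotheses. If there are none, then $\mathrm{OPT}=\infty$. Otherwise restrict attention to the $Z$ admissible hypotheses and to the support of $o$.

Choose a polynomially bounded integer $L\ge1$ with $o(y)\ge2^{-L}$ on the support and $(2L+2)2^{-L}\le\delta/4$. Put $\lambda=2^{-L}$ and
$$W'(\cdot\mid h)=(1-\lambda)W(\cdot\mid h)+\lambda o.$$
Let $F(\mu)\in[0,L]$ and $F'(\mu)$ be the errors under $W$ and $W'$. Convexity and the upper bound on the entropy of a mixture give
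$$(1-\lambda)F-\mathrm{Ent}(\lambda)\le F'\le(1-\lambda)F.$$
Since $\mathrm{Ent}(\lambda)\le\lambda(L+2)$, we have $|F-F'|\le\delta/4$.

Define
$$\mathrm{cost}_\mu(h)=\sum_yW'(y\mid h)\log\frac{W'\mu(y)}{o(y)}\in[-L,L].$$
For all priors $\mu,\mu^*$,
$$\langle\mu^*,\mathrm{cost}_\mu\rangle=F'(\mu^*)-D_{\mathrm{KL}}(W'\mu^*\|W'\mu)\le F'(\mu^*),\tag{1}$$
with equality if $\mu^*=\mu$.

Let $\beta$ be the largest power of $1/2$ not exceeding $\delta/(16L)$. Run multiplicative weights for $T=\lceil1+\log Z\rceil/\beta^2$ rounds. For $m_t(h)$, use a deterministically computed multiple of $\beta$ in $[-1,1]$ that is within $\beta$ of $\mathrm{cost}_{\mu_t}(h)/L$. Put $A=\frac LT\sum_t\langle\mu_t,m_t\rangle$. The regret bound and (1) give
$$\min F'-L\beta\le A\le\min F'+3L\beta,$$
so $|A-\mathrm{OPT}|<\delta/2$. Evaluating $A$ and $D_0$ within $\delta/8$ therefore decides both problems.

With all tables stored, the computation takes exponential time. If $1/\delta$ is unary, then $T$ and the bit length of the weights are polynomial. Each $m_t(h)$ can then be recomputed on demand, in polynomial space, from calls to $m_{t'}$ with $t'<t$. The recursion has depth $T$, so the total space is polynomial. □

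## 4 From Verifiers to Networks

We turn a probabilistic verifier into a family of small subcubes of a Boolean cube. A strategy that convinces the verifier becomes a fractional tiling of the cube. A tiling in turn becomes a prior under which a zigzag predicts $U$.

### 4.1 Verifiers

A *verifier* $\mathcal M$ is a fixed one-tape machine. Its tape has $\ell\ge2$ cells, each holding a read-only symbol and a writable bit. The read-only track $w$ contains the input and marks the ends of the tape. It also labels $K$ cells as *clean* and the other $N=\ell-K$ as *random*. Initially the machine is in its start state on cell 1, the clean cells hold 0, and the random cells hold independent fair bits.

Apart from an accepting and a rejecting state, every state is a *choice state* or a *coin state*. An instruction specifies the current state, the scanned symbol and bit, a new state, a new bit, and a move to the left or right. In each non-halting configuration exactly two instructions apply. They have different names but may have the same effect. In a coin state a fair coin selects one of them. In a choice state the selection is made by a *strategy*, which sees the whole history.

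We assume that the head stays on the tape, that the start state is never re-entered, and that every instruction changes the state. The last two properties can be arranged by duplicating states.

We say that $\mathcal M$ *accepts $w$ with congestion $C$* if some strategy leads to acceptance with probability 1 and visits each configuration at most $C2^{-N}$ times in expectation. We say that $\mathcal M$ *rejects* $w$ if, from every initial configuration, every strategy leads to acceptance with probability at most $1/2$.

### 4.2 Tiling the Cube

Fix $w$ and an integer $C\ge1$.

**Codes.** A *code* consists of $c$ control bits, together with a marker bit and a data bit for each cell. There is one control bit for each state, one for each instruction, and one more called $\star$, so $c$ is a constant. We write a code as a triple: the control bits that are on, the markers that are on, and the data. The configuration with state $p$, head position $j$ and tape bits $x$ has code $\langle\{p\},\{j\},x\rangle$.

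For each instruction $t$ taking a configuration $u=(p,j,x)$ to $u'=(p',j',x')$, we introduce the following path of *arcs*:
$$\begin{aligned}
\langle\{p\},\{j\},x\rangle&\to\langle\{p,t\},\{j\},x\rangle\to\langle\{p,t\},\{j,j'\},x\rangle\to\langle\{t\},\{j,j'\},x\rangle\\
&\to\langle\{t\},\{j,j'\},x'\rangle\to\langle\{t,p'\},\{j,j'\},x'\rangle\\
&\to\langle\{t,p'\},\{j'\},x'\rangle\to\langle\{p'\},\{j'\},x'\rangle.
\end{aligned}$$
The fourth arc is omitted if $x'=x$. Each arc flips one bit. An interior code determines $t$, then $j$ (because $p\ne p'$), and then $x$. Different paths therefore have disjoint interiors.

Suppose $u$ is in a coin state, with instructions $t_0$ and $t_1$. We replace the first arc of the path for $t_1$ by a detour that changes only control bits:
$$\{p\}\to\{p,\star\}\to\{p,\star,t_0\}\to\{p,\star,t_0,t_1\}\to\{p,t_0,t_1\}\to\{p,t_1\}.$$
The four new codes determine $u$ and lie on no other path. We call the last arc of the detour and the arc $\{p\}\to\{p,t_0\}$ *twins*. Their endpoints form a square in the coordinates $t_0,t_1$. This square will force the coin to be fair.

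**Strings.** Codes with only one or two markers are exponentially rare, so we re-encode them. Put
$$k=\lceil\log2\ell\rceil,\qquad z=k+\lceil\log C\rceil.$$
A *string* has the control bits and data bits of a code, a *block* of $k$ bits in place of each marker, and $z$ padding bits. Its code $\pi(s)$ is obtained by taking the AND of each block and dropping the padding.

An *origin* is a string with zero padding whose code is that of an initial configuration. The number of origins is
$$S=2^N(2^k-1)^{\ell-1}.$$

There is an arc $s\to s'$ between strings if all of the following hold:

- $s$ and $s'$ differ in exactly one bit;
- $s'$ is not an origin;
- either $\pi(s)=\pi(s')$, or $\pi(s)\to\pi(s')$ is an arc.

Two such arcs are twins if they project to twins and agree outside the control bits.

**Tiles.** Append one bit to each string $s$. Let $s^+$ be the extension of even parity and $s^-$ the extension of odd parity. These points make up the cube $\{0,1\}^n$, where $n=c+\ell(k+1)+z+1$. The *tiles* are:

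1. $\{s^+,s^-\}$, for each $s$ that is not an origin;
2. $\{s^+\}$ for each origin $s$, and $\{s^-\}$ whenever $\pi(s)$ codes an accepting configuration;
3. $\{s^-,s'^+\}$, for each arc $s\to s'$ without a twin;
4. $\{s_1^-,s_1'^+,s_2^-,s_2'^+\}$, for each pair of twins $s_1\to s_1'$ and $s_2\to s_2'$.

Along an arc, $s^-$ and $s'^+$ have the same last bit. For twins, $s_1$ and $s_2$ have equal parity. Hence every tile is a subcube of dimension at most 2.

**Lemma 2.** *Let $\gamma=2^{-(c+K+k+z+3)}$.*

*(a) If $\mathcal M$ accepts $w$ with congestion $C$, the tiles have nonnegative weights such that the tiles containing any given point have total weight 1.*

*(b) If $\mathcal M$ rejects $w$, some function $\varphi:\{0,1\}^n\to[-1,1]$ has nonnegative sum on every tile and mean at most $-\gamma$ on the cube.*

*Proof.* (a) A run under the accepting strategy traces a walk on codes. We lift it to a walk on strings.

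Start at a uniformly random origin. Draw a uniform padding word and switch on its 1-bits one at a time. Then follow the code walk, handling markers as follows.

- To switch a marker on, move its block to $1^{k-1}0$ and then flip the last bit.
- To switch a marker off, flip the last bit and then move the block to a fresh uniform word other than $1^k$.

Blocks move along simple paths avoiding $1^k$, which exist because a cube minus a vertex is connected. These moves take place while an instruction bit is on, so they never enter an origin. The walk stops on acceptance.

Let $f(s)$ be $S$ times the expected number of visits to $s$. Define $f$ on arcs in the same way. Origins have $f(s)=1$. Twins have equal values of $f$, because a fair coin decides between them and the detour changes only control bits.

We claim that $f(s)\le1$ for all $s$. If $\pi(s)$ codes an initial configuration, then $s$ is reached at most once, and only from the origin that agrees with it outside the padding. The claim follows in this case.

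Any other code on the walk belongs to a single configuration, so it is visited at most $C2^{-N}$ times in expectation. Condition on the code walk and consider one such visit. During it no string is repeated and at most one block moves. At least $\ell-2$ blocks are unmarked and stationary. They are independent and uniform on $2^k-1$ words, and the padding is uniform and independent of them. Therefore
$$f(s)\le S\cdot C2^{-N}\cdot2^{-z}(2^k-1)^{-(\ell-2)}\le C2^{k-z}\le1.$$

Now assign the weights. A tile of type 1 gets $1-f(s)$. The singleton of an origin gets 1. An accepting singleton $\{s^-\}$ gets $S$ times the probability of stopping at $s$. A tile of type 3 or 4 gets the value of $f$ on its arc, or the common value on its two arcs.

If $s$ is not an origin, then $s^+$ receives $f(s)$ from incoming arcs, and $s^-$ receives $f(s)$ from outgoing arcs and stopping. The tile of type 1 brings both totals to 1. If $s$ is an origin, then $s^+$ receives 1 from its singleton, and $s^-$ receives 1 from outgoing arcs.

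(b) Let $\psi(u)$ be one minus the supremum, over strategies, of the acceptance probability from configuration $u$. It is 0 at accepting configurations. In a choice state it is the minimum of its values at the two successors, and in a coin state it is their average.

Extend $\psi$ to codes. The interior codes of the original path from $u$ to $u'$ get $\psi(u')$. The four new codes of a detour at $u$ get $\psi(u)$. All remaining codes get 0. Extend $\psi$ to strings through $\pi$. Then $\psi$ does not decrease along any arc without a twin, and its increments along two twins sum to zero.

Define
$$\varphi(s^-)=-\psi(s),\qquad\varphi(s^+)=\begin{cases}0&\text{if $s$ is an origin,}\\ \psi(s)&\text{otherwise.}\end{cases}$$
No arc enters an origin. Hence $\varphi$ sums to zero on tiles of types 1, 2 and 4, and to a nonnegative number on tiles of type 3.

Over the whole cube, only the origins contribute, and each has $\psi\ge1/2$. The mean of $\varphi$ is thus at most
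$$-\frac{S}{2^{n+1}}=-(1-2^{-k})^{\ell-1}\,2^{-(c+K+k+z+2)}\le-\gamma,$$
where the last step uses $2^k\ge2\ell$. □

### 4.3 The Network

Write a subcube as a word in $\{0,1,*\}^n$. Order the coordinates as follows: the control bits, then the block and data bit of each cell in turn, then the padding, and finally the appended bit.

The words of tiles are recognized by a nondeterministic automaton whose transitions may depend on the position, and whose number of states depends only on $\mathcal M$. The automaton guesses the type of the tile. As it reads, it also guesses the bits of the at most four strings involved and checks them against the word. It stores:

- the control bits and running parities of these strings;
- the AND of the current block of each string;
- whether each string is so far consistent with being an origin;
- the number of stars read, rejecting beyond two.

After each cell it knows that cell's marker and data bits in each code. Equality of codes, and the presence of exactly one marker, can be checked with constant memory. So can each kind of arc in Section 4.2: the codes must agree and be unmarked outside one cell or two adjacent cells, and must follow a fixed pattern there. The track $w$ is built into the transitions.

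We now define a zigzag $\mathcal B_w$. A value of $H_i$ is a pair consisting of a symbol in $\{0,1,*\}$ and a state of the automaton, meant as its state after $i$ symbols.

- $P_i$ equals the symbol of $H_i$ if that symbol is a bit. Otherwise it is a fair coin.
- $A_i$ is a fair coin if $H_{i-1}$ and $H_i$ describe a legal $i$-th transition. Otherwise it equals 1. The first transition must leave the initial state, and the last must reach an accepting state.

The initial prior is a point mass on an arbitrary hypothesis, and the observation is $U$. All CPT entries lie in $\{0,\frac12,1\}$. The construction takes time polynomial in $\ell$ and $\log C$.

**Lemma 3.** *Let $g=\gamma/(n+1)$, so that $1/g\le2^K\,\mathrm{poly}(\ell,C)$.*

*(a) If $\mathcal M$ accepts $w$ with congestion $C$, then $\mathrm{OPT}=0$.*

*(b) If $\mathcal M$ rejects $w$, some function $\Phi:\Omega(\mathrm{Pred})\to[-1,1]$ has nonnegative mean under every hypothesis and mean at most $-g$ under $U$. Consequently $\mathrm{OPT}\ge g^2/2$.*

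*Proof.* (a) For each tile $\tau$, choose one accepting run of the automaton on its word. If $\tau$ has weight $\omega_\tau$, give the corresponding hypothesis mass $\omega_\tau|\tau|2^{-n}$. By Lemma 2(a), these masses sum to 1 and $(P_1,\dots,P_n)$ is uniform. The $A_i$ are fair coins, independent of one another and of the $P_i$.

(b) Put
$$\Phi=\frac1{n+1}\Bigl(\varphi(P_1,\dots,P_n)+\sum_{i=1}^n(2A_i-1)\Bigr).$$
Its mean under $U$ is at most $-g$. If a hypothesis is an accepting run, then $(P_1,\dots,P_n)$ is uniform on a tile, so the mean of $\Phi$ is nonnegative. Otherwise some $A_i$ is constantly 1. The sum then has mean at least 1, which compensates for $\varphi\ge-1$.

Thus $\|W\mu-U\|_1\ge g$ for every prior $\mu$. Pinsker's inequality gives the bound on OPT. □

The initial error $D_0$ is the number of prediction variables fixed by the initial hypothesis. Replacing $q$ by $D_0-q$ therefore transfers hardness from BeliefRevision1 to BeliefRevision2.

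There is also a *binary version* of $\mathcal B_w$. Encode each $H_i$ by a constant number of bits, letting unused bit patterns stand for an existing value. This preserves the set of achievable predictions. The resulting network has bounded treewidth and no intermediate variables.

## 5 Revision of Beliefs

We need verifiers for hard languages. We recall the protocols of [6, 13, 15, 16] in a common form, since their use of memory matters here.

Let $\mathbb F$ be a finite field of characteristic 2. A *chain* of degree $d$ is a sequence of polynomials $f_0,\dots,f_m$ over $\mathbb F$ in a common set of variables, with the following property. For each $i\ge1$ and each point $\xi$, there are a curve $\Gamma$ and a rule $R$ such that $f_i\circ\Gamma$ is a univariate polynomial of degree at most $d$ and
$$f_{i-1}(\xi)=R(f_i\circ\Gamma).$$

To test a claim $f_0(\xi)=v$, a verifier performs the following round for $i=1,\dots,m$.

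1. The strategy chooses a univariate polynomial $G$ of degree at most $d$.
2. The verifier rejects unless $R(G)=v$.
3. The verifier draws $\zeta\in\mathbb F$ uniformly and replaces $(\xi,v)$ by $(\Gamma(\zeta),G(\zeta))$.

At the end it accepts exactly when $f_m(\xi)=v$.

**Lemma 4.** *Suppose $|\mathbb F|\ge2md$. A true claim is accepted with probability 1 under some strategy. A false claim is accepted with probability at most $1/2$ under every strategy.*

*Proof.* For a true claim, always choose $G=f_i\circ\Gamma$. If the current claim is false and $R(G)=v$, then $G\ne f_i\circ\Gamma$. The next claim is then true with probability at most $d/|\mathbb F|$. A union bound over the rounds completes the proof. □

**Theorem 1.** *BeliefRevision1 and BeliefRevision2, over joint priors, are EXP-complete. Hardness holds for zigzags of constant cardinality, with CPT entries in $\{0,\frac12,1\}$ and a uniform observation in factored form. It also holds for their binary versions.*

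*Proof.* Membership is Lemma 1.

For hardness, fix a deterministic one-tape machine for an EXP-complete language. For a given input, choose a polynomially bounded $\nu$ such that the input length and the running time are both below $2^{\nu-1}$. Write the computation as rows $0,\dots,2^\nu$ over a fixed alphabet $\Sigma$. Each row is a cyclic word of length $2^\nu$, and a halting row is repeated. Each entry is a fixed function of the three nearest entries in the preceding row. We may assume that acceptance is indicated by a designated symbol at position 0 of the last row.

Put $m=2^\nu(3\nu+1)$ and $d=\max(|\Sigma|,2\nu)$. Let $|\mathbb F|$ be the least power of two that is at least $2md$, and embed $\Sigma$ in $\mathbb F$. We use the following polynomials.

- $\rho$ interpolates the local update function and has degree below $|\Sigma|$ in each argument.
- $e_t$ is the multilinear extension of row $t$, viewed as a function on $\{0,1\}^\nu$.
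- $J(X,Y_1,Y_2,Y_3)$ is the multilinear extension of the predicate $(Y_1,Y_2,Y_3)=(X-1,X,X+1)$ modulo $2^\nu$.

They satisfy
$$e_{t+1}(X)=\sum_{Y_1,Y_2,Y_3\in\{0,1\}^\nu}J(X,Y_1,Y_2,Y_3)\,\rho\bigl(e_t(Y_1),e_t(Y_2),e_t(Y_3)\bigr),\tag{2}$$
because both sides are multilinear in $X$ and agree on Boolean points.

Equation (2) gives $3\nu+1$ links of a chain from $e_{t+1}$ to $e_t$. The first $3\nu$ links release the summation variables one at a time. Each uses the line along the released coordinate and the rule $R(G)=G(0)+G(1)$. The degree is at most $|\Sigma|$.

After these links the polynomial is the summand of (2). For the last link, let $X$ follow a curve of degree at most 2 that passes through the current $Y_1,Y_2,Y_3$ at three fixed field elements $a_1,a_2,a_3$. The rule is
$$R(G)=J(\xi)\,\rho\bigl(G(a_1),G(a_2),G(a_3)\bigr),$$
and the degree is at most $2\nu$.

Concatenation gives a chain of length $m$ and degree $d$ from $e_{2^\nu}$ to $e_0$. The verifier tests the claim that $e_{2^\nu}(0)$ is the designated symbol. It can construct $\mathbb F$ and evaluate $J$ and $e_0$ by exhaustive computation in polynomial space. It thus needs polynomially many clean cells, no random cells, and at most $T=2^{\mathrm{poly}}$ steps.

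By Lemma 4, it accepts members of the language with congestion $C=T$ and rejects non-members. The network $\mathcal B_w$ has polynomial size, and $g$ has polynomially many bits. By Lemma 3, members give $\mathrm{OPT}=0$ and non-members give $\mathrm{OPT}\ge g^2/2$. Setting $q=\delta=g^2/4$ completes the reduction. □

**Corollary 1.** *For some $\alpha>0$, no deterministic algorithm solves either problem on the instances of Theorem 1 in time $O(2^{|x|^\alpha})$. Neither problem is in $\mathsf{NP}^{\mathsf{PP}}$ unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf{EXP}$.*

## 6 Approximate Revision of Beliefs

The gap in Theorem 1 is exponentially small. By Lemma 3, the gap is inverse-polynomial if the verifier has logarithmically many clean cells and polynomial congestion. The protocol for PSPACE can be run in this way, because nearly all of its memory holds a uniformly random point.

**Theorem 2.** *The approximate versions of BeliefRevision1 and BeliefRevision2, over joint priors, are PSPACE-complete. Moreover, fix $0<\varepsilon<1$. For networks and observations as in Theorem 1, it is PSPACE-hard to distinguish the following cases:*

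- *Some prior makes the prediction exactly uniform.*
- *Every prior gives a prediction with relative entropy greater than $|\mathbf V|^{1-\varepsilon}$ and total variation distance greater than $1-2^{-|\mathbf V|^{1-\varepsilon}}$ from $U$.*

*Proof.* Membership is Lemma 1. For hardness, we reduce from the truth of prenex quantified Boolean formulas with a CNF matrix.

*The chain.* We may assume that each variable occurs at most five times. To arrange this, replace its occurrences by fresh innermost existential variables, tied to it by a path of equivalences. Let the resulting variables be $X_1,\dots,X_\nu$, in quantifier order. Arithmetizing the matrix gives a polynomial of degree at most 5 in each variable.

For a polynomial $f$, let $f^0$ and $f^1$ be its restrictions to $X_j=0$ and $X_j=1$. Following [16], define
$$L_jf=(1-X_j)f^0+X_jf^1,\qquad Q_jf=\begin{cases}f^0f^1&\text{if $X_j$ is universal,}\\1-(1-f^0)(1-f^1)&\text{if $X_j$ is existential.}\end{cases}$$
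Let $O_1,\dots,O_m$, with $m=\nu(\nu+1)$, be the sequence
$$Q_1,L_1,\dots,L_\nu,\quad Q_2,L_1,\dots,L_\nu,\quad\dots,\quad Q_\nu,L_1,\dots,L_\nu.$$
Let $f_m$ be the arithmetized matrix, and put $f_{i-1}=O_if_i$.

The operators $L_j$ preserve values at Boolean points and raise no individual degree. Each $Q_j$ is applied to a multilinear polynomial and eliminates $X_j$. Hence all individual degrees are at most 5, and $f_0$ is the constant truth value of the formula. This is a chain of degree 5. Its curves vary the single coordinate on which $O_i$ acts, and its rules are the formulas above. Let $|\mathbb F|$ be the least power of two that is at least $10m$.

*The verifier.* First consider a machine with two tapes. Its *main tape* has $N$ random cells, enough to hold a point of $\mathbb F^\nu$ and, on the read-only track, the formula. It reads the initial random bits as a point $\xi$ and tests the claim $f_0(\xi)=1$. Each round overwrites one coordinate of $\xi$ with $\zeta$.

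Everything else fits on a *work tape* of logarithmic length. This includes the counters, $v$, $\zeta$, the six coefficients of $G$, the field arithmetic, and the final clause-by-clause evaluation of $f_m(\xi)$.

To obtain one tape, place $K$ clean cells before the main tape, with $K$ logarithmic in the input length. Format them as a binary-encoded work area with a delimiter at each end. Keep this area immediately to the left of the scanned main cell. To move the main head, shift the area by one cell and carry one main bit across it. When main cell $j$ is scanned, its bit is in physical cell $K+j$, next to its original read-only symbol. The running time $T$ remains polynomial.

*Congestion.* Suppose the formula is true, and use the strategy of Lemma 4. Divide the run into $m+2$ stages: the set-up, the $m$ rounds, and the final test. At the start of each stage the main tape is uniform on $\{0,1\}^N$, since each round replaces a coordinate with a fresh uniform element.

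At every moment there is an index $j$ such that the main bits before $j$ occupy the first $j-1$ cells, and those after $j$ occupy the last $N-j$ cells. A configuration is therefore compatible with at most $2N$ current contents of the main tape. It is compatible with at most $2N|\mathbb F|$ contents at the start of a given stage. Its expected number of visits is thus at most $C2^{-N}$, where
$$C=2N|\mathbb F|(m+2)T$$
is polynomial.

False formulas are rejected, by Lemma 4. Lemma 3 now applies with $1/g$ polynomially bounded.

*Amplification.* Let $n'$ be the number of variables of $\mathcal B_w$, or of its binary version. Put
$$B=\lceil9n'/g^2\rceil,\qquad\sigma=B^{\lceil2/\varepsilon\rceil},\qquad r=\lceil8\sigma/g^2\rceil.$$
Take $r$ disjoint copies of the network, joined into one zigzag by arcs that have no effect. Then $|\mathbf V|=rn'\le\sigma B\le\sigma^{1+\varepsilon/2}$, and so
$$|\mathbf V|^{1-\varepsilon}\le\sigma^{1-\varepsilon/2}\le\sigma/B<\sigma/2-1.$$

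If the formula is true, the product of the priors from Lemma 3(a) predicts $U$.

If it is false, let $\mathcal E$ be the event that the average of $\Phi$ over the copies exceeds $-g/2$. Under $U$, the $r$ values are independent with means at most $-g$. Under any fixed joint hypothesis, they are independent with nonnegative means. Hoeffding's inequality bounds each of the two error probabilities by $e^{-rg^2/8}\le2^{-\sigma}$. Averaging over an arbitrary prior $\mu$ gives
$$U(\mathcal E)\le2^{-\sigma},\qquad W\mu(\mathcal E)\ge1-2^{-\sigma}.$$
The total variation distance is therefore at least $1-2^{1-\sigma}$. By data processing,
$$D_{\mathrm{KL}}(W\mu\|U)\ge W\mu(\mathcal E)\log\frac1{U(\mathcal E)}-1\ge\sigma/2-1.$$
This proves the stated gap. Taking $q=\delta=1/2$ proves hardness of the approximate problems. □

Against a uniform observation on binary predictions, the error never exceeds $|\mathbf V|$. The exponent $1-\varepsilon$ therefore cannot be raised to 1. Since the optimum in the first case is zero, approximation within any finite factor is PSPACE-hard as well.

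## 7 Restricted and Parameterized Complexity

Theorems 1 and 2 show that bounding the treewidth, the cardinality, the degree and $|\mathrm{Int}|$ simultaneously does not lower the complexity. The next theorem gives two restrictions that do. Its hardness proof adapts the E-Majsat construction that [10] uses for model revision.

**Theorem 3.** *With binary tolerance, BeliefRevision1 and BeliefRevision2 are $\mathsf{NP}^{\mathsf{PP}}$-complete under either of these restrictions: (i) the minimum is taken over product priors only; (ii) the observation is given as a full table.*

*Proof.* In case (i), an optimal prior is described by polynomially many probabilities. In case (ii), Carathéodory's theorem gives an optimal prior supported on at most $|\Omega(\mathrm{Pred})|$ hypotheses, which is again polynomially many.

Suppose a prior of finite error is changed by at most $\theta\le1/2$ in total variation, without enlarging its support. By the continuity bound for entropy, its error changes by at most
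$$\theta\,(L+\log|\Omega(\mathrm{Pred})|)+\mathrm{Ent}(\theta),$$
with $L$ as in Lemma 1. It therefore suffices to guess a prior with polynomially many bits. An NP query checks that its error is finite.

For the guessed prior, $W\mu(y)=a(y)/D$, with $a\in\#\mathsf P$ and a known integer $D$. By approximate counting, a PH oracle lets us compute an integer $b(y)$ with $1/8\le a(y)2^{-b(y)}\le1$ whenever $a(y)>0$. Apply the series
$$\ln x=-\sum_{i\ge1}(1-x)^i/i$$
at $x=a(y)2^{-b(y)}$. Polynomially many terms give any prescribed exponentially small error.

After clearing a common denominator, the resulting approximation to $W\mu(y)\log(W\mu(y)/o(y))$ is a polynomial in $a(y)$. It has polynomial degree, no constant term, and integer coefficients computable with a PH oracle. Its sum over the support of $o$ is thus a difference of two $\#\mathsf P^{\mathsf{PH}}$ functions, and lies in $\mathsf{FP}^{\#\mathsf P}$. The same method evaluates $D_0$. This proves membership.

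For hardness, take an E-Majsat instance: a formula $\phi$ on $\nu$ variables, split into $\mathbf X_E$ and $\mathbf X_M$. The question is whether some assignment to $\mathbf X_E$ makes a majority of the assignments to $\mathbf X_M$ satisfy $\phi$.

Let $\mathrm{Hyp}=\mathbf X_E\cup\{H_0\}$, with $H_0$ initially false. Let $\mathbf X_M$ consist of fair coins, and evaluate $\phi\wedge H_0$ by deterministic intermediate variables. The only prediction variable is a fair coin if $\phi\wedge H_0$ holds, and is 0 otherwise. The observation is uniform.

Then $D_0=1$. The error under a prior is $1-\mathrm{Ent}(p/2)$, where $p=\Pr(\phi\wedge H_0)$. This decreases in $p$, and $p$ is maximized by a point mass, which is a product prior. The maximum is at least $1/2+2^{-\nu}$ for yes-instances and at most $1/2$ for no-instances. By concavity, the errors at these two values differ by at least
$$2^{-\nu-1}\cdot4\,(1-\mathrm{Ent}(1/4))>2^{-\nu-2}.$$
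Take $\delta=2^{-\nu-4}$, and let $q$ be a rational within $\delta$ of $1-\mathrm{Ent}(1/4)-2^{-\nu-3}$. For BeliefRevision2, use the threshold $1-q$. □

**Corollary 2.** *For networks of treewidth at most 1 and product observations, both problems are in $\mathsf{NP}^{\mathsf{PP}}$, even over joint priors. Hence the treewidth bound 2 in Theorems 1 and 2 is optimal, unless $\mathsf{NP}^{\mathsf{PP}}$ equals EXP or PSPACE, respectively.*

*Proof.* A variable with two parents creates a triangle in the moral graph. So each component is a rooted tree and contains at most one hypothesis variable. Against a product observation, the error is at least the sum of the errors of the components. Replacing a prior by the product of its marginals attains that sum. Theorem 3(i) now applies. □

## 8 Conclusion

With joint priors and factored observations, belief revision is EXP-complete at polynomially many bits of precision and PSPACE-complete at inverse-polynomial precision. The first result makes its intractability independent of any complexity-theoretic conjecture. Both results hold on two-layer polytrees of bounded cardinality with a uniform observation. Simple generative models with easy inference are therefore not enough for a tractable account of HPC, if many hypotheses may be freely correlated to explain many predictions.

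Our polytrees have hypothesis variables of constant but large cardinality, while our binary networks have constant but large treewidth. We leave open whether the same lower bounds hold for polytrees in which every variable is binary.

## References

1. S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.
2. H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. In *Proceedings of STOC*, 2014.
3. A. Clark. Whatever next? Predictive brains, situated agents, and the future of cognitive science. *Behavioral and Brain Sciences*, 36(3):181–204, 2013.
4. N. Donselaar. Parameterized hardness of active inference. In *Proceedings of PGM*, PMLR 72:109–120, 2018.
5. J. Feigenbaum, D. Koller, and P. Shor. A game-theoretic classification of interactive complexity classes. In *Proceedings of Structure in Complexity Theory*, 1995.
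6. L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113(1):55–73, 1993.
7. K. J. Friston. The free-energy principle: A unified brain theory? *Nature Reviews Neuroscience*, 11(2):127–138, 2010.
8. R. Jain, S. Upadhyay, and J. Watrous. Two-message quantum interactive proofs are in PSPACE. In *Proceedings of FOCS*, 2009.
9. H. Kobayashi, F. Le Gall, and H. Nishimura. Generalized quantum Arthur–Merlin games. *SIAM Journal on Computing*, 48(3), 2019. arXiv:1312.4673.
10. J. Kwisthout. Minimizing relative entropy in Hierarchical Predictive Coding. In *Proceedings of PGM*, 2014.
11. J. Kwisthout and I. van Rooij. Computational resource demands of a predictive Bayesian brain. *Computational Brain & Behavior*, 3:174–188, 2020.
12. Y. Liu. Two messages suffice for quantum interactive proof systems. arXiv:2611.31236, 2026.
13. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.
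14. A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6(3):259–267, 1960.
15. A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.
16. A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 39(4):878–880, 1992.
17. L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.
18. S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science*, 100(1):205–221, 1992.
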